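# Exact Risk Bounds at a Fixed Function in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Gaussian regression on an equidistant grid is studied over ellipsoids in $\mathbf L_2$. We find the fraction of the minimax risk that every sequence of estimators must incur at some fixed regression function for all large sample sizes. It equals $\exp\{-1/(2\gamma)-2\beta\}$, where $\gamma$ and $\beta$ compare the weights of the ellipsoid with $k^{\gamma\log\log k}$ and $e^{\beta k/2}$. For the analytic class of Belitser and Levit the fraction is $e^{-2\beta}$. For this class we also find how many sample sizes can show any given degree of superefficiency. The lower bounds rest on an entropy inequality, and the upper bounds on multiple shrinkage towards randomly chosen centres.

AMS *subject classification:* 62G08, 62G20, 62C20.

*Key words:* ellipsoid, individual lower bound, superefficiency, analytic functions, multiple shrinkage.

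## 1 Introduction

The exact asymptotics of the minimax risk $r_n$ over an ellipsoid go back to Pinsker (1980); see Allard (2025) for recent refinements. Belitser and Levit (1996) obtained them for equidistant regression. For periodic analytic functions, with weight $e^{\beta k}$ at frequency $k$, they proved that
$$r_n=\sigma^2\beta^{-1}n^{-1}\log n+O(n^{-1}).$$
They observed that the constant does not involve the size of the ellipsoid, and deduced that the same formula holds in every vicinity, however small.

The unfavourable function in such a statement may still change with $n$. We ask whether the vicinity can be replaced by a point. Given a sequence of estimators, is there one function at which its risk is at least $(1+o(1))r_n$ for all large $n$? If not, what is the right constant?

In regular parametric models, Le Cam (1953) showed that points of superefficiency form a null set; Vovk (2009) reviews the history. Brown, Low and Zhao (1997) showed that in nonparametric problems, including Sobolev ellipsoids, every point can be a point of superefficiency. Antos, Györfi and Kohler (2000) gave lower bounds at a fixed regression function, which concern rates and hold along subsequences. Fraysse (2009) found the exponent of the rate at almost every function of a Besov space for certain classes of estimators. To our knowledge, the constant in our question has not been determined for any ellipsoid on which it is positive.

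We determine it for ellipsoids with regularly growing weights $a_k$ (Theorem 3). It equals one exactly in a window of smoothness, lying between the growth orders $k^{\gamma\log\log k}$ and $e^{\beta k/2}$. The analytic class is on the upper edge of this window, and there the exact bound at a fixed function is
$$e^{-2\beta}\,\sigma^2\beta^{-1}n^{-1}\log n .$$
Moreover, let $e^{-2\beta}<\rho<1$. One sequence of estimators, minimax up to $O(n^{-1})$, has risk at most $\rho r_n$ at *every* function of the class for at least
$$x^{1-\log(1/\rho)/(2\beta)+o(1)}$$
sample sizes $n\le x$. No sequence of estimators has a larger exponent, except on a null set of functions. For Gevrey classes, which lie inside the window, we obtain the second-order term.

Our lower bound measures the set on which an estimator has small risk. Using information inequalities for this purpose is an idea of Rissanen (1986) and Barron and Hengartner (1998). The upper bound uses the multiple shrinkage estimators of George (1986). Our choice of their centres imitates the random binning of Wyner and Ziv (1976).

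## 2 The model and main results

We observe
$$Y_i=f(i/n)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard Gaussian variables and $\sigma>0$ is known. Put $\varepsilon_n=\sigma n^{-1/2}$. Let $\theta_k$ be the coefficients of $f$ in the basis $\phi_1=1$, $\phi_{2k}=\sqrt2\sin 2\pi kx$, $\phi_{2k+1}=\sqrt2\cos2\pi kx$, and let
$$\Theta=\Big\{f:\ \sum_{k\ge1}a_k^2\theta_k^2\le Q\Big\}.$$
Throughout, $0\le a_1\le a_2\le\dots$, $a_2>0$, and $\liminf a_{2k}/a_k>\sqrt2$. The last condition says that the smoothness exceeds $1/2$. Iterating it gives $p>1$ and $c_0>0$ such that
$$a_l^2\ge c_0(l/k)^p a_k^2,\qquad 2\le k\le l. \tag{2.1}$$
In particular, Fourier series of functions in $\Theta$ converge absolutely. Denote
$$N_n=\max\{k:\ ka_k^2\le n\},\qquad B_f(K)=\sum_{k>K}\theta_k^2 .$$
Then $N_n=o(\sqrt n)$, and $B_f(K)\le Qa_{K+1}^{-2}$ on $\Theta$. Finitely many initial values of $n$ are ignored when necessary.

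A *procedure* is any sequence of estimators $\hat f=(\hat f_n)$. Write
$$R_n(\hat f,f)=\mathbf E_f\|\hat f_n-f\|^2,\qquad r_n=\inf_{\hat f_n}\sup_{f\in\Theta}R_n(\hat f,f).$$
A procedure is *asymptotically minimax* if its maximal risk over $\Theta$ is $r_n(1+o(1))$. Our object is
$$\kappa(\Theta)=\inf_{\hat f}\ \sup_{f\in\Theta}\ \liminf_{n\to\infty}\frac{R_n(\hat f,f)}{r_n}.$$

We begin with the lower bound. Given $f_0\in\Theta$ and a summable sequence $m_k\ge0$, let $\mu$ be the law of $f_0+\sum m_k\zeta_k\phi_k$, where the $\zeta_k$ are independent and uniform on $[-1,1]$.

**Theorem 1.** *Let $1\le M<n$, let $m_1,\dots,m_M>0$, and put $s=\sum_{k\le M}(\varepsilon_n/m_k)^{1/2}$. For every estimator and every real $h$,*
$$\mu\big\{f:\ R_n(\hat f,f)\le\varepsilon_n^2Me^{-2h/M}\big\}\le e^{2s-h}.$$

The right-hand side is less than one for $h>2s$. Hence, if $\mu(\Theta)=1$,
$$r_n\ge\varepsilon_n^2Me^{-4s/M}\ge\varepsilon_n^2(M-4s). \tag{2.2}$$

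Our main choice of $\mu$ does not depend on $n$. For $c>0$ and $L_k=\log(k+16)\,(\log\log(k+16))^2$, take
$$m_k=c\,a_k^{-1}(kL_k)^{-1/2}\quad(k\ge2),\qquad m_1=m_2. \tag{2.3}$$
Put $M_n=\max\{k:m_k\ge\varepsilon_n\}$, and let $s_n$ be the value of $s$ for $M=M_n$. Then
$$s_n\le1+\sum_{k=2}^{M_n}(a_k/a_{M_n})^{1/2}. \tag{2.4}$$
We say that a statement holds *for almost every $f$* if it holds $\mu$-almost surely under (2.3), for each $f_0\in\Theta$ and $c>0$.

**Remark 1.** Since $\sum a_k^2m_k^2=O(c^2)$, for small $c$ the measure $\mu$ is carried by an arbitrarily small vicinity of $f_0$, in the sense of the form $\sum a_k^2\theta_k^2$. In particular, a statement true for almost every $f$ is true for some $f\in\Theta$. The notion is modelled on prevalence (Hunt, Sauer and Yorke (1992)).

Next we define the estimators. For a finite set $\mathcal C\subset\mathbf R^D$, $D\ge3$, George's rule is
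$$T_{\mathcal C}(x)=x+\nabla\log\sum_{y\in\mathcal C}|x-y|^{2-D},\qquad T_\emptyset(x)=x .$$
For $\mathcal C=\{0\}$ this is the James–Stein rule. Let $Z_k=n^{-1}\sum_i\phi_k(i/n)Y_i$. Fix $4\le K<n$, and estimate $\theta_k$ by zero for $k>K$. The remaining coefficients are estimated in one of two ways.

* The estimator $\hat f_n^{\mathcal C}$ keeps $Z_1$ and replaces the vector $Z=(Z_2,\dots,Z_K)$ by $\varepsilon_nT_{\mathcal C}(Z/\varepsilon_n)$. For $\mathcal C=\emptyset$ it is the projection estimator.
* The estimator $\hat f_n^{JS}$, given $1\le M\le K-3$, keeps $Z_1,\dots,Z_M$ and replaces $Z=(Z_{M+1},\dots,Z_K)$ by $\varepsilon_nT_{\{0\}}(Z/\varepsilon_n)$.

The effect of the grid is measured by
$$\delta_n^2=2Q\sum_{j\ge1}a_{jn}^{-2},\qquad \Delta_n=2\delta_n\varepsilon_n\sqrt K+3\delta_n^2 .$$
By (2.1), $\delta_n=O(a_n^{-1})=o(\varepsilon_n)$.

**Proposition 1.** *Let $f\in\Theta$. Both estimators satisfy*
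$$R_n(\hat f,f)\le\varepsilon_n^2K+B_f(K)+\Delta_n . \tag{2.5}$$
*In addition,*
$$R_n(\hat f^{JS},f)\le\varepsilon_n^2(M+2)+2B_f(M)+\Delta_n . \tag{2.6}$$

Thus the bound (2.5) holds whatever centres are used. The next theorem shows how much they can gain.

**Theorem 2.** *Let $K=K_n\ge N_n+3$. Consider a countable family of positive sequences $(h_n)$, each satisfying*
$$\log K_n=o(h_n),\qquad h_n=O(K_n),\qquad t:=\limsup h_n/\log n<1 .$$
*There are nonrandom finite sets $\mathcal C_n$ with the following property. For each sequence of the family, and uniformly in $f\in\Theta$, the inequality*
$$R_n(\hat f^{\mathcal C_n},f)\le\varepsilon_n^2\big(1+K_ne^{-2h_n/K_n}\big)+B_f(K_n)+\Delta_n \tag{2.7}$$
*holds for at least $x^{1-t-o(1)}$ integers $n\le x$, as $x\to\infty$.*

To evaluate $\kappa(\Theta)$ we assume that two limits $\gamma,\beta\in[0,\infty]$ exist:
$$\mathcal G_1:\qquad \frac{\log(a_l/a_k)}{\log\log k}\to\gamma\log\lambda\quad\text{whenever }k\to\infty,\ l/k\to\lambda\in(1,\infty),$$
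$$\mathcal G_2:\qquad k^{-1}\log a_k^2\to\beta .$$

**Theorem 3.** *Under conditions $\mathcal G_1$ and $\mathcal G_2$,*
$$\kappa(\Theta)=\exp\Big\{-\frac1{2\gamma}-2\beta\Big\}.$$
*More precisely:*

(i) *every procedure satisfies $\liminf R_n(\hat f,f)/r_n\ge\kappa(\Theta)$ for almost every $f$;*

(ii) *some procedure satisfies $\liminf R_n(\hat f,f)/r_n\le\kappa(\Theta)$ for every $f\in\Theta$. If $\gamma>0$, it can be chosen asymptotically minimax.*

**Remark 2.** If $\gamma<\infty$, then $\log a_{2^j}=O(j\log j)$, so $\beta=0$. Hence at most one term in the exponent is nonzero.

Informally, the first term arises because a fixed function must divide the budget $Q$ among all frequency scales. The second arises because there are about $n$ sample sizes comparable with $n$, and a procedure can try a different guess at each. The best guess supplies $\log n$ nats of information about $N_n$ coefficients, which multiplies their risk by $\exp\{-2\log n/N_n\}$. The statistician does not know which guess is best, so the role of this procedure is to show that the lower bound is exact.

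## 3 Examples

**Example 1.** Sobolev weights $a_k=k^\alpha$, $\alpha>1/2$, have $\gamma=0$. Thus $\kappa=0$, in agreement with Brown, Low and Zhao (1997). The weights
$$a_k=k^{\gamma\log\log(k+16)},\qquad 0<\gamma<\infty,$$
satisfy $\mathcal G_1$ with this $\gamma$, and so $\kappa=e^{-1/(2\gamma)}$. Here $r_n\sim\varepsilon_n^2N_n$ for every $Q$ (Lemma 4 below), yet $\kappa<1$.

**Example 2.** For $b,q>0$ let
$$\Theta=\Big\{f:\ \sum_{k\ge1}e^{2bk^q}(\theta_{2k}^2+\theta_{2k+1}^2)\le Q\Big\}. \tag{3.1}$$
The case $q=1$, $b=\beta$ is the analytic class of Belitser and Levit (1996). We have $\gamma=\infty$, while $\beta$ equals $0$, $b$ or $\infty$ according as $q<1$, $q=1$ or $q>1$. Theorem 3 gives the following.

**Corollary 1.** *For the class (3.1), $\kappa=1$ if $q<1$, $\kappa=e^{-2b}$ if $q=1$, and $\kappa=0$ if $q>1$.*

For the rest of this section let $0<q\le1$. Then $\delta_n$ decreases faster than any power of $n$, so $\Delta_n=o(n^{-1})$. Put
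$$\nu_n=2\Big(\frac{\log n}{2b}\Big)^{1/q},\qquad w_n=\frac{\nu_n}{\log n},\qquad \ell_n=\log\log n .$$
We first show that
$$N_n,\ M_n=\nu_n-(q^{-2}+o(1))w_n\ell_n,\qquad s_n=O(w_n), \tag{3.2}$$
$$r_n/\varepsilon_n^2=\nu_n-(q^{-2}-q^{-1}+o(1))w_n\ell_n . \tag{3.3}$$

If $a_k^2=n(\log n)^{-A+o(1)}$, solving for $k$ gives $k=\nu_n-(A/q+o(1))w_n\ell_n$. Since $a_{k+1}/a_k$ is bounded for $k\ge2$, this applies to $N_n$ and $M_n$ with $A=1/q$. By concavity of $x^q$, for fixed $\lambda>0$ and $K\sim\nu_n$,
$$\sum_{k\le K}(a_k/a_K)^\lambda=O(K^{1-q})=O(w_n). \tag{3.4}$$
Together with (2.4), this proves (3.2).

Now take $K=\max\{k:a_k^2\le c_1n/w_n\}$, for which $A=1/q-1$. By (2.5), $r_n\le\varepsilon_n^2(K+O(w_n))$. For the reverse inequality use (2.2) with $f_0=0$, $M=K$ and
$$m_k=\varepsilon_n(a_K/a_k)^{1/2}\ \ (2\le k\le K),\qquad m_1=m_2,\qquad m_k=0\ \ (k>K).$$
By (3.4), $s=O(w_n)$, and $\sum a_k^2m_k^2\le Q$ if $c_1$ is small. Thus $r_n=\varepsilon_n^2(K+O(w_n))$, which proves (3.3).

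In the procedures below we take $K_n=3+\operatorname{card}\{k:a_k^2\le n\}=\nu_n+O(1)$. By (2.5) their maximal risk is at most $\varepsilon_n^2\nu_n+O(n^{-1})$. They are therefore asymptotically minimax, and for $q=1$ their maximal risk is $r_n+O(n^{-1})$.

For $t>0$ denote
$$J_t(x)=\operatorname{card}\big\{n\le x:\ R_n(\hat f,f)\le r_n\,n^{-2t/\nu_n}\big\}.$$
For $q=1$ the factor $n^{-2t/\nu_n}$ is the constant $e^{-2bt}$.

**Corollary 2.** *Let $1/2<q\le1$.*

(i) *For every procedure and almost every $f$, $J_t(x)\le x^{1-t+o(1)}$ if $t\le1$, and $J_t$ is bounded if $t>1$.*

(ii) *There is one procedure $\hat f^{\mathcal C_n}$ such that, for each $0<t<1$, $J_t(x)\ge x^{1-t-o(1)}$ uniformly in $f\in\Theta$.*

*Proof.* Since $q>1/2$, we have $w_n\ell_n=o(\log n)$. So $M_n$, $K_n$ and $r_n/\varepsilon_n^2$ all equal $\nu_n+o(\log n)$, and $s_n=o(\log n)$.

The threshold in $J_t$ can therefore be written as $\varepsilon_n^2M_ne^{-2h/M_n}$ with $h=(t+o(1))\log n$. By Theorem 1, the integer $n$ is counted with $\mu$-probability at most $n^{-t+o(1)}$. For $t>1$ apply the Borel–Cantelli lemma. For $t\le1$ we get $\int J_t(x)\,d\mu\le x^{1-t+o(1)}$. Markov's inequality at $x=2^j$, the Borel–Cantelli lemma and monotonicity in $x$ then give (i).

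For (ii) apply Theorem 2 to the sequences $h_n=t'\log n$ with rational $t'\in(0,1)$. The right-hand side of (2.7) is $\varepsilon_n^2(\nu_nn^{-2t'/\nu_n}+O(1))$. As $\log n/\nu_n$ is bounded, for $t'>t$ the difference $\nu_n(n^{-2t/\nu_n}-n^{-2t'/\nu_n})$ is at least a positive multiple of $\log n$. Hence every large $n$ satisfying (2.7) is counted in $J_t$. Let $t'\downarrow t$. □

To describe second-order behaviour, put $G_n=(r_n-R_n(\hat f,f))/\varepsilon_n^2$. Call a set $E$ of integers *thin* if $\sum_{n\in E}(n\log n)^{-1}<\infty$. By Kronecker's lemma a thin set has logarithmic density zero.

**Corollary 3.** *Let $0<q\le1$.*

(i) *For every procedure and almost every $f$, $G_n\le(q^{-1}+o(1))w_n\ell_n$ outside a thin set. If $q\le1/2$, this holds for all large $n$.*

(ii) *For $\hat f^{JS}$ with $M=N_n$, and every $f\in\Theta$, $G_n\ge(q^{-1}+o(1))w_n\ell_n$ outside a thin set.*

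*Proof.* By Theorem 1, the event $R_n\le\varepsilon_n^2(M_n-2h)$ has $\mu$-probability at most $e^{2s_n-h}$. Take $h=2s_n+2\log\ell_n$. Since $\sum(n\ell_n^2\log n)^{-1}<\infty$, the set of $n$ at which the event occurs is almost surely thin. If $q\le1/2$, take $h=2s_n+2\log n$ instead; the set is then almost surely finite. In both cases $h=o(w_n\ell_n)$, and (i) follows from (3.2) and (3.3).

For (ii), note that $N_n<k$ is equivalent to $n<ka_k^2$. Therefore
$$\sum_{n\ge2}\frac{B_f(N_n)}{\nu_n}=\sum_k\theta_k^2\sum_{2\le n<ka_k^2}\frac1{\nu_n}\le C\sum_k a_k^2\theta_k^2<\infty .$$
It follows that $\{n:nB_f(N_n)>w_n\}$ is thin. Outside this set (2.6) gives $R_n\le\varepsilon_n^2(N_n+O(w_n))$, and we use (3.2) and (3.3) again. □

For the analytic class, the exact bound at a fixed function and at most sample sizes is thus
$$\sigma^2\beta^{-1}n^{-1}\big(\log n-(1+o(1))\log\log n\big).$$
For bounds valid at all large sample sizes there is a further transition at $q=1/2$.

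**Corollary 4.** *For the class (3.1), $\ \sup_{\hat f}\inf_{f\in\Theta}\limsup_n G_n/\psi_n=1$, where*
$$\psi_n=\begin{cases}q^{-1}w_n\log\log n,&0<q\le1/2,\\ 2\log n,&1/2<q<1,\\ b^{-1}(1-e^{-2b})\log n,&q=1.\end{cases}$$

*Proof.* The first case follows from Corollary 3. The quantity $\varepsilon_n^{-2}r_n(1-n^{-2t/\nu_n})$ is equivalent to $2t\log n$ for $q<1$, and to $b^{-1}(1-e^{-2bt})\log n$ for $q=1$. The other cases follow on letting $t\to1$ from both sides in Corollary 2. □

## 4 Proofs

The reduction to a sequence model follows Belitser and Levit (1996).

**Lemma 1.** *The variables $Z_k$, $k<n$, are independent and $N(\theta_k+\tilde\theta_k,\varepsilon_n^2)$, where $\tilde\theta_k$ depends only on the $\theta_l$ with $l\ge n$. For $f\in\Theta$, $\sum_{k<n}\tilde\theta_k^2\le\delta_n^2$.*

*Proof.* The functions $\phi_1,\dots,\phi_{n-1}$ are orthonormal for the grid norm $\|g\|_n^2=n^{-1}\sum|g(i/n)|^2$. This gives the first claim, with $\tilde\theta_k$ the grid coefficients of $\sum_{j\ge1}f_j$, where $f_j=\sum_{jn\le l<(j+1)n}\theta_l\phi_l$.

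Each $f_j$ equals $P+\bar P$, where $P$ is a combination of complex exponentials with at most $n$ consecutive positive frequencies. Hence $\|f_j\|_n\le2\|P\|_n=2\|P\|=\sqrt2\|f_j\|$. The Bessel and Cauchy–Schwarz inequalities give
$$\sum_{k<n}\tilde\theta_k^2\le2\Big(\sum_j\|f_j\|\Big)^2\le2\sum_ja_{jn}^{-2}\,\sum_ja_{jn}^2\|f_j\|^2\le\delta_n^2 .\qquad\square$$

**Proof of Theorem 1.** Condition on $\zeta_k$, $k>M$. The $\tilde\theta_k$ are then known, and $X=\varepsilon_n^{-1}(Z_k-\tilde\theta_k)_{k\le M}$ is sufficient for $v=\varepsilon_n^{-1}(\theta_k)_{k\le M}$. Its law is $N(v,I_M)$. The vector $v$ is uniform on a product of intervals $I_k$ of lengths $2l_k$, where $l_k=m_k/\varepsilon_n$.

Put $\rho=e^{-2h/M}$. By Bessel's inequality and the Rao–Blackwell theorem, it suffices to bound the relative volume of
$$A=\Big\{v\in\prod I_k:\ \mathbf E_v|T(X)-v|^2\le\rho M\Big\}$$
for an arbitrary measurable $T$. We may assume that its volume $|A|$ is positive.

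Let $\varphi_\rho$ be the $N(0,\rho I_M)$ density. Consider the following two probability densities of $(v,x)$:
$$p_0=|A|^{-1}\mathbf 1_A(v)\,\varphi_1(x-v),\qquad p_1=\varphi_\rho(v-T(x))\prod_{k\le M}\frac{\exp\{-\operatorname{dist}(x_k,I_k)/\sqrt{l_k}\}}{2l_k+2\sqrt{l_k}} .$$
Under $p_0$ we have $\mathbf E|T(X)-v|^2\le\rho M$ and $\mathbf E\operatorname{dist}(X_k,I_k)\le1$. Consequently,
$$\mathbf E\log p_0=-\log|A|-\frac M2\log(2\pi e),$$
$$\mathbf E\log p_1\ge-\frac M2\log(2\pi e\rho)-\sum_{k\le M}\big(\log(2l_k)+2l_k^{-1/2}\big).$$
By Jensen's inequality, $\mathbf E\log p_1\le\mathbf E\log p_0$. This gives $|A|/\prod(2l_k)\le\rho^{M/2}e^{2s}=e^{2s-h}$. It remains to integrate over the conditioning variables. □

For $X\sim N(v,I_D)$ write $R_{\mathcal C}(v)=\mathbf E_v|T_{\mathcal C}(X)-v|^2$. Put $V(x)=\sum_{y\in\mathcal C}|x-y|^{2-D}$ and
$$g(x)=\nabla\log V(x)=-(D-2)\sum_{y\in\mathcal C}\pi_y(x)\frac{x-y}{|x-y|^2},\qquad \pi_y(x)=\frac{|x-y|^{2-D}}{V(x)}, \tag{4.1}$$
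with $g=0$ if $\mathcal C$ is empty. The next lemma is known (Stein (1981), George (1986)); we include the short argument.

**Lemma 2.** *$R_{\mathcal C}(v)=D-\mathbf E_v|g(X)|^2$, and $R_{\{0\}}(v)\le2+|v|^2$.*

*Proof.* Off $\mathcal C$ the function $g$ is smooth, and $|g|^2$ and $|\nabla g|$ are $O(\operatorname{dist}(x,\mathcal C)^{-2})$. This bound is integrable against Gaussian densities because $D\ge3$. Stein's identity therefore gives $R_{\mathcal C}(v)=D+\mathbf E_v(2\operatorname{div}g+|g|^2)$. Since $V$ is harmonic off $\mathcal C$, we have $\operatorname{div}g=-|g|^2$.

For $\mathcal C=\{0\}$, $|g|^2=(D-2)^2|x|^{-2}$. The Poisson mixture representation of the noncentral $\chi^2$ law and Jensen's inequality give $\mathbf E_v|X|^{-2}\ge(D-2+|v|^2)^{-1}$. The second claim follows. □

**Proof of Proposition 1.** Let $\hat\theta$, $\theta$ and $\vartheta=\theta+\tilde\theta$ denote vectors of the first $K$ coordinates. By Lemma 2, $\mathbf E|\hat\theta-\vartheta|^2\le\varepsilon_n^2K$ for both estimators. Lemma 1 and Minkowski's inequality yield
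$$R_n(\hat f,f)\le\mathbf E|\hat\theta-\vartheta|^2+2\delta_n\varepsilon_n\sqrt K+\delta_n^2+B_f(K), \tag{4.2}$$
which proves (2.5). For $\hat f^{JS}$, Lemma 2 also gives
$$\mathbf E|\hat\theta-\vartheta|^2\le\varepsilon_n^2(M+2)+2\sum_{M<k\le K}\theta_k^2+2\delta_n^2 .$$
Substituting this in (4.2) proves (2.6). □

We now construct the centres. Let $S\subset\mathbf R^D$ be bounded. Suppose that the last three coordinates of each of its points form a vector of length at most $\Lambda$, where $\Lambda\ge1$. Put $W=\{x:\operatorname{dist}(x,S)\le D\}$, and let $\omega_D$ be the volume of the unit ball. Draw $U$ with $\mathbf P(U>u)=1/u$, $u\ge1$. Given $U$, let $\mathcal C$ be a Poisson point set in $W$ with intensity $\omega_D^{-1}(DU)^{-D/2}$.

**Lemma 3.** *Let $D,\Lambda,S$ and $h>0$ vary so that $\log(D\Lambda)=o(h)$ and $h=O(D)$. Then, uniformly in $v\in S$,*
$$\mathbf P\Big\{\sup_{|v'-v|\le1}R_{\mathcal C}(v')\le De^{-2h/D}\Big\}\ge e^{-(1+o(1))h}.$$

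*Proof.* The assumptions force $h\to\infty$ and $D\to\infty$. We shall place one centre near $v$ and show that the others have little influence.

The three short directions of $W$ control the distant centres, whatever the diameter of $S$. Namely, for all $x$,
$$\int_W|x-y|^{2-D}dy\le\tfrac12D(D-2)\,\omega_D(\Lambda+D)^2 . \tag{4.3}$$
To see this, use the formula
$$\frac{|x|^{2-D}}{D(D-2)\omega_D}=\int_0^\infty(4\pi t)^{-D/2}e^{-|x|^2/4t}dt .$$
Integrating out the first $D-3$ coordinates leaves the three-dimensional kernel $(4\pi|\cdot|)^{-1}$. Its integral over a ball of radius $\Lambda+D$ is largest when the ball is centred at the pole, and then equals $(\Lambda+D)^2/2$. This proves (4.3).

*Parameters.* Fix $\eta>0$ and define $u>1$ by $1-1/u=e^{-2(1+\eta)h/D}$. Since $h/D$ is bounded, there is $c_2>0$ such that
$$D/u\asymp h,\qquad D/u\ge(1+c_2)\,D\,(1-e^{-2h/D}). \tag{4.4}$$
Choose $z$ with $\sqrt h+\log(D\Lambda)=o(z)$ and $z=o(h)$. Put $u_i=ue^{2iz/D}$ for $i=1,2,3$. Then $u_i\sim u$, and eventually $u_3\le D$ and
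$$\mathbf P(u_2\le U\le u_3)=u_2^{-1}(1-e^{-2z/D})\ge D^{-2}.$$
Condition on a value of $U$ in this interval.

*The near centre.* Let $B$ be the ball with centre $v$ and radius $\sqrt{D(u-1)}$. It lies in $W$. The number of points of $\mathcal C$ in $B$ is Poisson with mean
$$\big((u-1)/U\big)^{D/2}\in\big[e^{-(1+\eta)h-3z},\,1\big].$$
So $B$ contains exactly one point $y_0$ with probability at least $e^{-1-(1+\eta)h-3z}$.

*The other centres.* Put
$$H(x)=\sum_{y\in\mathcal C\setminus B}|x-y|^{2-D},\qquad F=\{x:\ H(x)>D^{-1}(Du_1)^{1-D/2}\}.$$
By (4.3) and Markov's inequality, eventually, for all $x$,
$$\mathbf P(x\in F)\le D^2(\Lambda+D)^2(u_1/u_2)^{D/2}=D^2(\Lambda+D)^2e^{-z}\le(2D)^{-1}.$$
By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the set $F$ has $N(v,I_D)$-measure at most $1/D$. This event is independent of $\mathcal C\cap B$.

The three requirements, on $U$, on $\mathcal C\cap B$ and on $F$, thus hold together with probability at least $e^{-(1+\eta+o(1))h}$. Fix an outcome for which they hold.

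*The risk.* Let $|v'-v|\le1$ and $X\sim N(v',I_D)$. The likelihood ratio of $N(v',I_D)$ to $N(v,I_D)$ has second moment at most $e$. By the Cauchy–Schwarz inequality, $X\in F$ with probability at most $(e/D)^{1/2}$.

The variable $|X-y_0|^2$ has mean at most $Du+3\sqrt{Du}$ and variance $O(Du)$. Also $D(u_1-u)\ge2uz$, and $uz/\sqrt{Du}\asymp z/\sqrt h\to\infty$. By Chebyshev's inequality, the event
$$X\notin F,\qquad |X-y_0|^2\le Du_1$$
has probability $1-o(1)$, uniformly in $v$, $v'$ and the fixed outcome.

On this event $H(X)\le D^{-1}|X-y_0|^{2-D}$. Hence $\pi_{y_0}(X)\ge1-1/D$, and every other centre is farther from $X$ than $y_0$. By (4.1),
$$|g(X)|\ge\frac{(D-2)(1-2/D)}{\sqrt{Du_1}} .$$
Lemma 2 and (4.4) now give, eventually,
$$R_{\mathcal C}(v')\le D-(1-o(1))D/u\le De^{-2h/D}.$$
The law of $\mathcal C$ does not depend on $\eta$, and $\eta$ is arbitrary. □

**Proof of Theorem 2.** Put $D=K_n-1$, $v_n(f)=\varepsilon_n^{-1}(\theta_2,\dots,\theta_{K_n})$ and $S=v_n(\Theta)$. This set is bounded because $a_2>0$. The last three indices exceed $N_n$, and $a_{N_n+1}^2>n/(N_n+1)$. We may therefore take $\Lambda=1+\sigma^{-1}\sqrt{QK_n}$. Draw the corresponding sets $\mathcal C_n$ independently for different $n$. Their laws do not depend on $(h_n)$.

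Fix a sequence $(h_n)$ of the family, and consider the block $2^j\le n<2^{j+1}$. The largest $K_n$ in this block is $\bar K=2^{o(j)}$, since $\log K_n=o(\log n)$. Choose a finite set $\Theta_j\subset\Theta$ which approximates every $f\in\Theta$ within $\varepsilon_{2^{j+1}}/2$, in the Euclidean norm of the coordinates $2,\dots,\bar K$. The volume bound for nets allows
$$\log\operatorname{card}\Theta_j=O(j\bar K)=2^{o(j)}.$$

Call $n$ *good* for $f'\in\Theta_j$ if the event of Lemma 3 occurs with $v=v_n(f')$ and $h=h_n$. These events are independent in $n$. The expected number of good $n$ in the block is at least $E_j=2^{j(1-t-o(1))}$, uniformly in $f'$. By Chernoff's inequality, the probability that some $f'\in\Theta_j$ has fewer than $E_j/2$ good values is at most
$$\operatorname{card}\Theta_j\cdot e^{-E_j/8}.$$
This is summable in $j$, because $t<1$. So almost surely, for every sequence of the countable family and all large $j$, each $f'\in\Theta_j$ has at least $E_j/2$ good values. Fix such a realization of $(\mathcal C_n)$.

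Let $f\in\Theta$, and let $f'\in\Theta_j$ approximate it. By Lemma 1, the mean of $\varepsilon_n^{-1}(Z_2,\dots,Z_{K_n})$ under $f$ lies within $1/2+\delta_n/\varepsilon_n\le1$ of $v_n(f')$. If $n$ is good for $f'$, then
$$\mathbf E|\hat\theta-\vartheta|^2\le\varepsilon_n^2(1+De^{-2h_n/D})\le\varepsilon_n^2(1+K_ne^{-2h_n/K_n}),$$
and (4.2) gives (2.7). The last complete block below $x$ supplies the required number of integers $n$. □

**Lemma 4.** *Assume $\mathcal G_1$.*

(a) *If $L'_k$ is nondecreasing and $\log L'_k\sim\log\log k$, then*
$$N_n^{-1}\max\{k:\ ka_k^2L'_k\le n\}\to e^{-1/(2\gamma)} .$$

(b) *We have $\liminf r_n/(\varepsilon_n^2N_n)>0$. If $\gamma>0$, then $r_n\sim\varepsilon_n^2N_n$, and there are integers $K_n\ge N_n+3$ with $K_n\sim N_n$ and $a_{K_n+1}^{-2}=o(N_n/n)$.*

*Proof.* Write $N=N_n$, so that $Na_N^2\le n<(N+1)a_{N+1}^2$. For $0<u<1$ and $k=\lfloor uN\rfloor$, condition $\mathcal G_1$ gives
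$$\frac{\log\big(n/(ka_k^2L'_k)\big)}{\log\log k}\to2\gamma\log(1/u)-1 .$$
The limit is positive for $u<e^{-1/(2\gamma)}$ and negative for $u>e^{-1/(2\gamma)}$. Since the maximum in (a) is eventually at most $N$, (a) follows.

For (b), let $0<u\le1$. Apply (2.2) with $f_0=0$, $M=\lfloor uN\rfloor$, $m_k=(Q/M)^{1/2}a_M^{-1}$ for $k\le M$, and $m_k=0$ otherwise. Then
$$s/M\le\big(\sigma^2a_M^2/(Qa_N^2)\big)^{1/4}.$$
The choice $u=1$ proves the first claim.

If $\gamma>0$, then $a_l/a_k\to\infty$ whenever $l/k\to\lambda>1$. Thus $s/M\to0$ for every $u<1$, and $r_n\ge(1-o(1))\varepsilon_n^2N$. Moreover, if $\lambda_n\downarrow1$ slowly enough, $K_n=\lfloor\lambda_nN\rfloor+3$ satisfies $a_{K_n+1}^{-2}=o(a_{N+1}^{-2})=o(N/n)$. Now (2.5) gives the matching upper bound for $r_n$. □

**Proof of Theorem 3.** We prove (i) and (ii) with $\exp\{-1/(2\gamma)-2\beta\}$ in place of $\kappa(\Theta)$. By Remark 1, they together identify $\kappa(\Theta)$.

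(i) We may assume $\gamma>0$ and $\beta<\infty$, since otherwise the bound is zero. For each $u<1$ we have $a_{\lfloor uM\rfloor}/a_M\to0$, so (2.4) gives $s_n=o(M_n)$. The inequality $m_{M_n+1}<\varepsilon_n$ and condition $\mathcal G_2$ give $\log n\le(\beta+o(1))M_n$.

Take $\beta'>\beta$ and apply Theorem 1 with $h=\beta'M_n$:
$$\mu\{f:\ R_n(\hat f,f)\le e^{-2\beta'}\varepsilon_n^2M_n\}\le e^{-(\beta'-o(1))M_n}.$$
The right-hand side is summable in $n$. By the Borel–Cantelli lemma, letting $\beta'\downarrow\beta$ along a sequence, we obtain $\liminf R_n/(\varepsilon_n^2M_n)\ge e^{-2\beta}$ almost surely. Lemma 4 with $L'_k=\sigma^2c^{-2}L_k$ shows that $\varepsilon_n^2M_n/r_n\to e^{-1/(2\gamma)}$. This proves (i).

(ii) If $\gamma>0$, take $K_n$ from Lemma 4(b). By (2.5), both estimators of Section 2 are then asymptotically minimax. If $\gamma=0$, take $K_n=N_n+3$.

Suppose first that $\beta>0$. By Remark 2, $\gamma=\infty$. Condition $\mathcal G_2$ and the definition of $N_n$ give $\log n/K_n\to\beta$. Theorem 2 therefore applies to the sequences $h_n=\beta'K_n$ with rational $\beta'\in(0,\beta)$. For every $f\in\Theta$ and every such $\beta'$, the resulting procedure satisfies
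$$R_n\le(e^{-2\beta'}+o(1))\,r_n$$
along an infinite sequence of $n$. Let $\beta'\uparrow\beta$.

Suppose now that $\beta=0$. Use $\hat f^{JS}$ with $M=M'_n=\max\{k:ka_k^2\log k\le n\}$. For $f\in\Theta$, (2.1) gives
$$\sum_{k\ge2}\frac{a_k^2B_f(k)}k=\sum_l\theta_l^2\sum_{2\le k<l}\frac{a_k^2}k\le C\sum_la_l^2\theta_l^2<\infty .$$
Since $\sum(k\log k)^{-1}$ diverges, $a_k^2B_f(k)\log k\to0$ along some infinite sequence of $k$. For these $k$ put $n=\lceil ka_k^2\log k\rceil$. Then $k\le M'_n\le N_n$, so
$$B_f(M'_n)\le B_f(k)=o(k/n)=o(N_n/n).$$
Along these $n$, (2.6) and Lemma 4(a) give
$$R_n(\hat f^{JS},f)\le\big(e^{-1/(2\gamma)}+o(1)\big)\,\varepsilon_n^2N_n .$$
Lemma 4(b) completes the proof, including the case $\gamma=0$. □
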